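# Sharp error compounding in behavior cloning for partially-observed Vlasov–Poisson equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the error of a behavior-cloned controller can grow in a Vlasov–Poisson plasma observed through density sensors. Xia, Li and Mou bounded the amplification by $\exp(C(1+t)^{11})$, and later gave an example with exponential growth. For $L$-Lipschitz policies and sampling step $\eta$, we prove the bound $\exp(C\Gamma(1+t))$, where
$$\Gamma(t)=t\sqrt{(L/\eta)\log(1+L\eta t^2)}\le Lt^2 .$$
The bound is uniform in the noise level and the number of sensors. A construction based on plasma echoes matches it, including the logarithm, over an explicit range of parameters. In particular, the best amplification factor that is uniform in the observation model is $\exp(\Theta(Lt^2))$. For a fixed positive noise level, we also prove a bound governed by the Penrose growth rate, which is subexponential for stable profiles.

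## 1 Introduction

A fusion plasma must stay confined for a long time, and kinetic instabilities work against this. A controller that knows the whole phase-space density can suppress them by cancelling the self-consistent electric field. A real device provides only a few noisy measurements.

Xia, Li and Mou [XLM26a] addressed this mismatch by behavior cloning: a policy that reads the recent sensor data is fitted to the actions of the fully informed expert. Their main theorem has the form
$$\|E_t^{\hat\pi}\|_{2}^2\le c_1e^{-c_2t}+c_3(t)\Big\{\inf_{\pi\in\Pi}\mathcal R(\pi)+\sqrt{\tfrac{\log \mathcal N(\epsilon)}{n}}+\epsilon\Big\}.$$
Here $\mathcal R$ is the cloning risk, $\mathcal N$ is a covering number, and $n$ counts the demonstrations. Their Lemma 4 supplies $c_3(t)=\exp(C(1+t)^{11})$. The same authors then showed that exponential growth does occur [XLM26b]. The distance between these two results raises the following question:

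> *How large can the amplification of the cloning error be, and what determines it?*

We answer it for the same learning algorithm.

- **Upper bound.** We replace $(1+t)^{11}$ by $\Gamma(1+t)$, and the statistical rate $n^{-1/2}$ by $n^{-1}$. For fixed $L$ and $\eta$, an integrated cloning error $\varepsilon$ now guarantees control for a time of order $\log(1/\varepsilon)/\sqrt{\log\log(1/\varepsilon)}$, in place of $(\log(1/\varepsilon))^{1/11}$.
- **Matching lower bound.** We construct Lipschitz, time-homogeneous policies that read one sensor and amplify their error by $\exp(c\Gamma(T))$. With $\eta\asymp 1/(LT^2)$ this is $\exp(cLT^2)$. Compounding can therefore be superexponential, even when the mean velocity profile is stable.
- **Noisy sensors.** At a fixed positive noise level, the amplification is at most a multiple of $\exp(2\gamma t+C\sqrt t)$, where $\gamma$ bounds the Penrose growth rate. This needs no continuity of the policy in the observations.

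### 1.1 Related work

**Imitation learning for plasma control.** The closest papers are [XLM26a] and [XLM26b]. Theorem 1 of the latter gives an affine full-state policy whose error grows at the linear rate of a two-stream instability. Its Theorem 2 gives a polynomial bound in terms of the *online* imitation loss, which requires expert actions along the learner's own trajectories. Our results concern the offline loss.

**Plasma echoes.** Echoes were described by Gould, O'Neil and Malmberg [GOM67], and they are the main difficulty in nonlinear Landau damping [MV11]. Bedrossian [Bed21] and Zillinger [Zil20] constructed chains of echoes driven by the plasma's own field. Our lower bound uses a field-free travelling wave of the kind studied in [Zil20], but its chain is driven by the controller. The weighted Volterra estimate and Schur test in Section 4.3 follow the method of [MV11, BMM16].

**Compounding errors and other tools.** Compounding in imitation learning was analyzed in [RB10], and exponential lower bounds for continuous actions appear in [SPJ25]. Comparing expert and learner in Hellinger distance is the approach of [FBM24]. Fast rates in oracle inequalities with leading constant above one are standard [LM12]. The use of maximal functions along trajectories is inspired by [CDL08]. Our control pulses are Fejér's classical bounded polynomials [Zyg].

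## 2 Problem setup

On $\mathbb T\times\mathbb R$, with $\mathbb T=\mathbb R/\mathbb Z$, consider
$$\partial_tf_t+v\partial_xf_t-(H_t+E_t)\partial_vf_t=0,\qquad \partial_xE_t=1-\rho_t,\qquad \rho_t=\int f_t\,dv, \tag{1}$$
where $E_t$ has mean zero and $H_t$ is the control. Each $f_t$ is a probability density, so $\|E_t\|_\infty\le1$. Our controls are Lipschitz in $x$, and solutions are the usual ones transported by characteristics.

We shift the clock of [XLM26a]: the uncontrolled burn-in is $[-t_0,0]$, and control acts on $[0,T]$. Write $g=f_0$, $\langle v\rangle=1+|v|$, and $\|u\|_{W^{1,\infty}}=\|u\|_\infty+\|\partial_xu\|_\infty$.

**Observation model.** Let $t_j=j\eta$, where $\eta\le1$ divides $t_0$ and $T$. The $N$ sensors at $x_i=(i-1)/N$ report $\rho_{t_j}(x_i)+W_{i,j}$. The noises are independent centered Gaussians of variance $\sigma^2\ge0$. Let $\lfloor t\rfloor_\eta$ be the last sampling time not after $t$, and let $\mathcal D_t$ be the matrix of readings taken in $[\lfloor t\rfloor_\eta-t_0,\lfloor t\rfloor_\eta]$. A policy $\pi$ applies $H_t=\pi(\mathcal D_t)$, which is constant in time on each *cell* $[t_j,t_{j+1})$.

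### 2.1 The expert policy

The expert applies $H_t=-E_t$ for $t\ge0$. Its trajectory, marked by a star, is $f_t^*(x,v)=g(x-tv,v)$.

**Assumption 1.** Almost surely, the random initial density satisfies $|\partial^\beta f_{-t_0}|\le B_0\langle v\rangle^{-2}$ for $|\beta|\le5$.

This implies
$$|\partial^\beta g|\le C\langle v\rangle^{-2},\qquad |\beta|\le5. \tag{2}$$
Indeed, velocities change by at most $t_0$ during the burn-in, which gives the bound of order zero. A weighted bound on $j$ derivatives of $f$ controls $j+1$ derivatives of $E$, hence of the flow, and hence of $f$.

Assumption 1 is weaker than the condition in [XLM26a], which is a bound on the analytic norm
$$\|f\|_{\mathcal E_q(\lambda_0)}=\sum_{j\ge0}\frac{\lambda_0^j}{j!}\max_{|\beta|=j}\sup_{x,v}\langle v\rangle^q|\partial^\beta f|,\qquad q\ge2.$$
In that setting, their Proposition 1 gives $\|E_t^*\|_2^2\le c_1e^{-c_2t}$.

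## 3 Behavior cloning and its theoretical guarantees

### 3.1 The learning algorithm

Given $n$ independent expert trajectories, let $\hat\pi$ minimize
$$\widehat{\mathcal R}(\pi)=\frac1n\sum_{i=1}^n\frac\eta T\sum_{0\le t_j<T}\big\|\pi(\mathcal D^{*,i}_{t_j})+E^{*,i}_{t_j}\big\|_2^2$$
over a class $\Pi$. The sum runs over the actions that are actually applied. The population risk and the sampling error are
$$\mathcal R(\pi)=\frac1T\int_0^T\mathbb E\|\pi(\mathcal D_t^*)+E_t^*\|_2^2\,dt,\qquad \Delta_\eta=\frac1T\int_0^T\mathbb E\|E_t^*-E^*_{\lfloor t\rfloor_\eta}\|_2^2\,dt .$$

**Assumption 2.** For every $\pi\in\Pi$ and all inputs $D,D'$:

(i) $\|\pi(D)\|_{W^{1,\infty}}\le L_1$;

(ii) $\|\pi(D)-\pi(D')\|_\infty\le L\|D-D'\|_\infty$, where $L\ge1$ and the matrix norm is the largest absolute entry.

These are the Lipschitz conditions of [XLM26a], together with a bound on the output. That bound is automatic for outputs of mean zero. Subtracting the mean never increases the loss, and at most doubles $L$.

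Unless stated otherwise, constants $c,C$ depend only on $(B_0,t_0,L_1)$.

### 3.2 Guarantees for the learned policy

Let $\mathcal N(\epsilon)$ be the smallest size of an $\epsilon$-net of $\Pi$ in the uniform norm. Define
$$\varepsilon_n=\inf_{\pi\in\Pi}\mathcal R(\pi)+\inf_{\epsilon>0}\Big\{\frac{\log\mathcal N(\epsilon)}n+\epsilon^2\Big\}+\Delta_\eta,\qquad \Psi(x)=x\log(e+1/x).$$
The function $\Psi$, with $\Psi(0)=0$, is increasing and concave. Recall that $\Gamma(t)=t\sqrt{(L/\eta)\log(1+L\eta t^2)}$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For all $\sigma\ge0$, $N\ge1$, $\pi\in\Pi$ and $t\in[0,T]$,*
$$\mathbb E\sup_{s\le t}\|\rho_s^\pi-\rho_s^*\|_\infty^2\le e^{C\Gamma(1+t)}\,\Psi\big(T\mathcal R(\pi)\big). \tag{3}$$
*The learned policy satisfies*
$$\mathbb E\|E_t^{\hat\pi}\|_2^2\le2\,\mathbb E\|E_t^*\|_2^2+e^{C\Gamma(1+t)}\,\Psi(T\varepsilon_n), \tag{4}$$
*and $\Delta_\eta\le C\eta^2/T$. If all outputs are trigonometric polynomials of degree at most $M\ge1$, then $\Gamma(1+t)$ may be replaced by $(1+t)\sqrt{LM}$.*

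The proof is in Section 4.1.

The theorem needs no smallness condition on the risk. Its last assertion covers networks that output finitely many Fourier modes, as in the experiments of [XLM26a].

Three features of (4) are not displayed in the earlier statement. The factor $T$ undoes the time average in $\mathcal R$. The term $\Delta_\eta$ replaces the $O(\eta)$ term in Lemma 3 of [XLM26a]. The logarithm in $\Psi$ comes from estimating point values of the density by an $L^2$ error $h$. Agmon's inequality, which is invoked for this step in [XLM26a], gives only $\|h\|_\infty^2\le C\|h\|_2$ and would lose a square root.

### 3.3 A matching lower bound

**Theorem 2.** *Fix $t_0,L_1>0$ and an integer $q\ge2$. There are positive constants $\lambda_0,B,z_0,c,C$, depending only on these, with the following property. Suppose that $L\ge1$, $N\ge1$, and*
$$z:=L\eta T^2\ge z_0,\qquad L\eta\log z\le1,\qquad 0\le\sigma\le e^{-C\Gamma(T)}.$$
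*Then there are a deterministic initial density with $\|f_{-t_0}\|_{\mathcal E_q(\lambda_0)}\le B$ and a policy $\pi$ satisfying Assumption 2 such that*
$$\mathcal R(\pi)+\Delta_\eta\le e^{-c\Gamma(T)},\qquad E_T^*=0,\qquad \mathbb E\|E_T^\pi\|_2^2\ge(\eta/T)^{14}.$$
*The spatial average of the initial density is the single-humped profile $\mu(v)\propto(1+v^2)^{-q}$.*

The proof is in Section 4.2.

Since $\Gamma(T)\ge T\eta^{-1/2}\sqrt{\log z_0}$, powers of $T/\eta$ are negligible against $e^{c\Gamma(T)}$ for large $z_0$. Taking $\Pi=\{\pi\}$ shows that the exponent in (4) is optimal up to a constant throughout this range. The range includes $\eta\asymp1/(LT^2)$, where $\Gamma(T)\asymp LT^2$.

The mechanism is an echo. In a slightly inhomogeneous plasma, a force of frequency $\ell$ applied at time $s$ reappears in the density near time $s\ell/(\ell-1)$. By changing frequency from cell to cell, a controller can make many echoes reach a sensor together. It then responds to that reading with a stronger pulse.

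### 3.4 The effect of sensor noise

Let $\mu=\int g\,dx$ and $\hat\mu(\xi)=\int\mu\, e^{-2\pi i\xi v}dv$. For $k\ne0$ and $\operatorname{Re}\zeta>0$, the Penrose function is
$$\mathcal P_k(\zeta)=1+\int_0^\infty\tau\hat\mu(k\tau)e^{-\zeta\tau}d\tau=1+\int\frac{\mu(v)\,dv}{(\zeta+2\pi ikv)^2}.$$

**Theorem 3.** *Suppose Assumptions 1 and 2(i) hold and $\sigma>0$. Let $\gamma\ge0$ and $\theta>0$ be such that, almost surely, $|\mathcal P_k(\zeta)|\ge\theta$ whenever $k\neq0$ and $\operatorname{Re}\zeta>\gamma$. Then every measurable $\pi\in\Pi$ satisfies, for $t\in[0,T]$,*
$$\mathbb E\|E_t^\pi-E_t^*\|_2^2\le C\Big(1+\frac N{\eta\sigma^2}\Big)e^{2\gamma t+C\sqrt t}\,\Psi\big(T\mathcal R(\pi)\big),$$
*where $C$ also depends on $\theta$. The same factor may replace $e^{C\Gamma(1+t)}$ in (4).*

The proof is in Section 4.3.

The case $\gamma=0$ is Penrose stability, and there the amplification is subexponential. For any profile, the inequality $\operatorname{Re}(a+ib)^{-2}\ge-1/(8a^2)$ shows that every $\gamma>1/\sqrt8$ is admissible. Thus the growth never exceeds a multiple of $e^{0.71t}$. This explains why Theorem 2 needs very small noise. On the other hand, Theorem 3 is informative only when $T\mathcal R(\pi)$ is below $\eta\sigma^2/N$, whereas Theorem 1 has no such restriction.

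## 4 Proofs

Throughout, $\bar t=1+t$, $\varrho=\rho-\rho^*$, and $r(t)=\sup_{0\le s\le t}\|\varrho_s\|_\infty$.

### 4.1 Proof of Theorem 1

We begin with deterministic estimates. Split the total field as
$$F:=H+E=h+G,\qquad G=u+b.$$
All three parts are Lipschitz in $x$. The part $b$ is constant in time on each cell, and $\|h_s\|_{W^{1,\infty}}\le\Lambda$ for a constant $\Lambda=\Lambda(B_0,t_0,L_1)\ge1$. Put
$$d^2=\Psi\Big(\int_0^T\|h_s\|_2^2ds\Big),\qquad \alpha(t)=\int_0^t\big(\|h_s\|_\infty+\|u_s\|_{W^{1,\infty}}+\|b_s\|_\infty\big)ds.$$
With $y_s=x-(t-s)v$, define the linear response
$$\mathcal L_tG(x)=\int_0^t\!\!\int G_s(y_s)\,[(\partial_v-s\partial_x)g](y_0,v)\,dv\,ds. \tag{5}$$
The bracket equals $\frac d{dv}[g(y_0,v)]+(t-s)\partial_xg(y_0,v)$. Integration by parts therefore gives
$$\mathcal L_tG(x)=\partial_x\int_0^t(t-s)\int G_s(y_s)\,g(y_0,v)\,dv\,ds. \tag{6}$$
Writing $\hat g_k(\xi)=\iint g\,e^{-2\pi i(kx+\xi v)}dx\,dv$, this becomes
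$$(\widehat{\mathcal L_tG})_k=2\pi ik\sum_\ell\int_0^t(t-s)\,\hat g_{k-\ell}(kt-\ell s)\,\hat G_\ell(s)\,ds. \tag{7}$$

**Lemma 1.** *(a) If $\alpha(t)\le1$, then $\|\varrho_t\|_\infty\le C\bar t\int_0^t\|G_s\|_\infty ds+C\bar t^4d$.*

*(b) If $\alpha(t)\le\delta/\bar t^2$ with $\delta\in(0,1]$, then*
$$\|\varrho_t-\mathcal L_tG\|_\infty\le C\delta\int_0^t\|G_s\|_\infty ds+\frac{C\bar t^5d}\delta+C\bar t^3\sqrt{\frac{\alpha(t)}\eta}\,\sup_{s<t}\|b_s\|_\infty .$$

**Lemma 2.** *We have $\|\mathcal L_tu\|_\infty\le C\int_0^t(t-s)\|u_s\|_{W^{1,\infty}}ds$. For every $v_0\in(0,1]$,*
$$\|\mathcal L_tb\|_\infty\le Cv_0\bar t\int_0^t\|b_s\|_\infty ds+C\log(e/v_0)\sum_{0\le t_j<t}(t-t_j)\|b_{t_j}\|_\infty .$$

The next lemma removes the smallness condition on $\alpha$.

**Lemma 3.** *Let $\|H_s\|_\infty\le L_1$, $K_1,K_2\ge1$ and $\alpha_0\in(0,1]$. Suppose that $\|u_s\|_{W^{1,\infty}}+\|b_s\|_\infty\le K_1r(s)$ for all $s\le t$, and that $r(s)\le K_2d$ for all $s\le t$ with $\alpha(s)\le\alpha_0$. Then $r(t)\le C\bar t^3\alpha_0^{-3/2}K_1K_2d$.*

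**Lemma 4.** *Under Assumptions 1 and 2(i), $\mathbb E\mathcal R(\hat\pi)\le C\varepsilon_n$ and $\Delta_\eta\le C\eta^2/T$.*

These lemmas are proved in Sections 4.1.1–4.1.4. To deduce the theorem, run $\pi$ and the expert with the same initial state and the same noise. Take
$$h_s=\pi(\mathcal D_s^*)+E_s^*,\qquad u_s=E_s-E_s^*,\qquad b_s=\pi(\mathcal D_s)-\pi(\mathcal D_s^*).$$
The Poisson equation and Assumption 2 give
$$\|u_s\|_{W^{1,\infty}}\le2\|\varrho_s\|_\infty,\qquad\|b_s\|_\infty\le L\max_{0\le t_j\le s}\|\varrho_{t_j}\|_\infty. \tag{8}$$
So we may take $K_1=3L$. Fix $t$ and let $z=L\eta\bar t^2$. We claim that
$$r(t)\le e^{C\Gamma(\bar t)}d. \tag{9}$$

**The case $z\le1$.** Here $\Gamma(\bar t)\ge cL\bar t^2$. While $\alpha(s)\le1$, Lemma 1(a) gives $r(s)\le CL\bar t\int_0^sr+C\bar t^4d$. Grönwall's inequality and Lemma 3 prove (9).

**The case $z>1$.** For a large constant $K$, set
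$$\lambda=K\sqrt{(L/\eta)\log(1+z)},\qquad v_0=z^{-1/2},\qquad\delta=\frac1{KL},\qquad\alpha_0=\frac{\delta^2\eta}{\bar t^6}.$$
Then $\lambda\ge K/2$, $Lv_0\bar t\le2\lambda/K$, and $L\log(e/v_0)\le2\eta\lambda^2/K^2$.

Let $s_*\le t$ satisfy $\alpha(s_*)\le\alpha_0$. Let $U$ be the smallest number such that, on $[0,s_*]$,
$$\|\varrho_{t_j}\|_\infty\le Ue^{\lambda t_j}\ \text{ at sampling times},\qquad\|\varrho_s\|_\infty\le\lambda Ue^{\lambda s}\ \text{ at all times}.$$
Put $\Sigma(s)=\sum_{0\le t_j<s}(s-t_j)e^{-\lambda(s-t_j)}$. Lemmas 1(b) and 2, together with (8), give for $s\le s_*$
$$\begin{aligned}
\|\mathcal L_su\|_\infty&\le C\lambda^{-1}Ue^{\lambda s},\\
\|\mathcal L_sb\|_\infty&\le C\big(K^{-1}+K^{-2}\eta\lambda^2\Sigma(s)\big)Ue^{\lambda s},\\
\|\varrho_s-\mathcal L_sG\|_\infty&\le CK^{-1}Ue^{\lambda s}+CKL\bar t^5d .
\end{aligned}$$
At sampling times, $\Sigma(s)\le\eta/(4\sinh^2(\lambda\eta/2))\le1/(\eta\lambda^2)$. At all times, unimodality of $\tau e^{-\lambda\tau}$ gives $\Sigma(s)\le1/(\eta\lambda^2)+1/\lambda$, and so $\eta\lambda^2\Sigma(s)\le2\lambda$. By the definition of $U$,
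$$U\le CK^{-1}U+CKL\bar t^5d. \tag{10}$$
Choosing $K$ large yields $r(s_*)\le CL\lambda\bar t^5e^{\lambda t}d$. Since $\Gamma(\bar t)\ge c\bar t\sqrt{L/\eta}$, each of $L$, $\lambda$, $\bar t$ and $1/\eta$ is at most $e^{C\Gamma(\bar t)}$. Lemma 3 now proves (9).

**Outputs of degree $M$.** In this case we absorb $b$ into $u$. Bernstein's inequality gives $\|u_s\|_{W^{1,\infty}}\le CLMr(s)$, while $\|u_s\|_\infty\le3Lr(s)$. Take
$$\lambda=K\sqrt{LM},\qquad\delta=1/(KL),\qquad\alpha_0=\delta/\bar t^2,\qquad U=\sup_{s\le s_*}e^{-\lambda s}\|\varrho_s\|_\infty .$$
Lemmas 1(b) and 2 again give (10). Lemma 3 then yields $r(t)\le e^{C\bar t\sqrt{LM}}d$.

**Conclusion.** Jensen's inequality gives $\mathbb Ed^2\le\Psi(T\mathcal R(\pi))$, which proves (3). For (4), apply (3) conditionally on the training data and use $\|E_t-E_t^*\|_2\le r(t)$. Then apply Jensen's inequality, Lemma 4, and the bound $\Psi(Cx)\le C\Psi(x)$ for $C\geq 1$. ∎

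#### 4.1.1 Proof of Lemma 1

Let $(X_s,V_s)$ be the characteristic ending at $(x,v)$ at time $t$, lifted to $\mathbb R^2$. Put $A=\int_0^t|F_s(X_s)|ds\le\alpha(t)$. Then $|V_s-v|\le A$ and $|X_s-y_s|\le tA$. Moreover,
$$f_t(x,v)=g\Big(y_0-\int_0^tsF_s(X_s)ds,\ v+\int_0^tF_s(X_s)ds\Big). \tag{11}$$

*Step 1: the error $h$ along characteristics.* Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb T)$. If $a=|h_s(X)|>0$, the Lipschitz bound shows that the integral of $|h_s|$ over $[X-a/\Lambda,X+a/\Lambda]$ is at least $a^2/\Lambda$. Hence, for every $y$,
$$\mathcal Mh_s(y)\ge\frac{a^2}{2(\Lambda|X-y|+a)}.$$
For $\vartheta\in(0,1]$, it follows that either $a\le\vartheta|X-y|$ or $a\le4\Lambda\vartheta^{-1}\mathcal Mh_s(y)$. With $\mathfrak m=\int_0^t\mathcal Mh_s(y_s)ds$, we obtain
$$\int_0^t|h_s(X_s)|ds\le\vartheta t^2A+4\Lambda\vartheta^{-1}\mathfrak m. \tag{12}$$
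The choice $\vartheta=1/(2\bar t^2)$ gives
$$A\le2\int_0^t\|G_s\|_\infty ds+C\bar t^2\mathfrak m. \tag{13}$$

Cauchy–Schwarz on each unit interval in $v$ shows that
$$\int\langle v\rangle^{-2}\mathcal Mh_s(x-\tau v)\,dv\le C\min\{1,(1+1/\tau)^{1/2}\|h_s\|_2\}.$$
Let $I=\int_0^T\|h_s\|_2^2ds$. If $I=0$, then $\mathfrak m=0$. Otherwise put $\tau_0=\min(1,\sqrt I)$. Use the first bound for $t-s\le\tau_0$, and the second with Cauchy–Schwarz for the remaining times. This gives, uniformly in $x$,
$$\int\langle v\rangle^{-2}\mathfrak m\,dv\le C\tau_0+C\big(2t+\log(1/\tau_0)\big)^{1/2}\sqrt I\le C\bar td. \tag{14}$$
By (2) and (11), $|f_t-f_t^*|\le C\bar t\langle v\rangle^{-2}A$. Part (a) follows from (13) and (14).

*Step 2: the sampled field $b$.* On an interval $[s_1,s_2]$ inside a cell, let $\mathsf B$ be a spatial primitive of $b$ on $\mathbb R$. Then
$$v\int_{s_1}^{s_2}\big(b(X_s)-b(y_s)\big)ds=\big[\mathsf B(X_s)-\mathsf B(y_s)\big]_{s_1}^{s_2}-\int_{s_1}^{s_2}(V_s-v)b(X_s)ds.$$
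So the integral on the left has absolute value at most
$$2\|b\|_\infty\min\{\eta,\bar t\alpha(t)/|v|\}\le2\|b\|_\infty\sqrt{\eta\bar t\alpha(t)/|v|}.$$
There are at most $\bar t/\eta$ cells. Therefore $Z(s)=\int_s^t(b_{s'}(X_{s'})-b_{s'}(y_{s'}))ds'$ satisfies
$$\sup_s|Z(s)|\le2\bar t^{3/2}\sqrt{\frac{\alpha(t)}{\eta|v|}}\,\sup_{s<t}\|b_s\|_\infty. \tag{15}$$
Also, $\int_0^ts\,(b_s(X_s)-b_s(y_s))ds=\int_0^tZ(s)ds$.

*Step 3: linearization.* Expand (11) to first order at $(y_0,v)$, and replace $F_s(X_s)$ by $G_s(y_s)$ in the linear term. The resulting linear term integrates in $v$ to $\mathcal L_tG(x)$. The error is at most
$$C\langle v\rangle^{-2}\Big(\bar t^2A^2+\bar t^2A\int_0^t\|\partial_xu_s\|_\infty ds+\bar t\int_0^t|h_s(X_s)|ds+\bar t\sup_s|Z(s)|\Big).$$
The first two terms in parentheses are each at most $\delta A$. By (12) with $\vartheta=\delta/\bar t^3$, the third is at most $\delta A+C\delta^{-1}\bar t^4\mathfrak m$. Integrating in $v$ and using (13)–(15) proves (b). ∎

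#### 4.1.2 Proof of Lemma 2

The first estimate follows from (2) and (6).

For the second, the region $|v|\le v_0$ in (5) contributes at most $Cv_0\bar t\int_0^t\|b_s\|_\infty ds$. On $|v|>v_0$, integrate by parts in $v$ as in (6). Consider the part of the cell $[t_j,t_{j+1})$ before $t$. The boundary terms at $\pm v_0$ and the term containing $\partial_xg$ contribute at most $C(t-t_j)\|b_{t_j}\|_\infty$. The remaining term is
$$\int_{|v|>v_0}\frac{g(y_0,v)}v\int_{t_j}^{t_{j+1}\wedge t}(t-s)\frac d{ds}\big[b_{t_j}(y_s)\big]\,ds\,dv.$$
Integration by parts in $s$ bounds the inner integral by $2(t-t_j)\|b_{t_j}\|_\infty$. Finally, $\int_{|v|>v_0}\langle v\rangle^{-2}|v|^{-1}dv\le C\log(e/v_0)$. ∎

#### 4.1.3 Proof of Lemma 3

We may assume that $\alpha(s)=\alpha_0$ for some $s<t$. The bound $\|h\|_{W^{1,\infty}}\le\Lambda$ implies $\|h\|_\infty^3\le4\Lambda\|h\|_2^2$ at each time. By Hölder's inequality,
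$$\alpha_0\le C\bar td^{2/3}+\bar tK_1K_2d.$$
Thus $d\ge c(\alpha_0/\bar t)^{3/2}/(K_1K_2)$. On the other hand, $|F|\le L_1+1$, so velocities change by at most $Ct$. Then (2) gives $r(t)\le C\bar t$, and the claim follows. ∎

#### 4.1.4 Proof of Lemma 4

For fixed $\pi$, let $\mathcal R_\eta(\pi)=\mathbb E\widehat{\mathcal R}(\pi)$. The triangle inequality gives $|\mathcal R^{1/2}-\mathcal R_\eta^{1/2}|\le\Delta_\eta^{1/2}$.

Each trajectory loss lies in $[0,B_1]$, where $B_1=(L_1+1)^2$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\exp\big(nB_1^{-1}\big(\tfrac12\mathcal R_\eta(\pi)-\widehat{\mathcal R}(\pi)\big)\big)\le1.$$
For an $\epsilon$-net $\{\pi_j\}\subset\Pi$ of minimal size, Jensen's inequality then yields
$$\mathbb E\max_j\big(\tfrac12\mathcal R_\eta(\pi_j)-\widehat{\mathcal R}(\pi_j)\big)\le B_1\log\mathcal N(\epsilon)/n.$$
Both $\mathcal R_\eta^{1/2}$ and $\widehat{\mathcal R}^{1/2}$ are $1$-Lipschitz in the uniform norm. Passing from $\hat\pi$ to its nearest net point gives
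$$\mathbb E\mathcal R_\eta(\hat\pi)\le C\big(\mathbb E\widehat{\mathcal R}(\hat\pi)+\epsilon^2+\log\mathcal N(\epsilon)/n\big).$$
As $\mathbb E\widehat{\mathcal R}(\hat\pi)\le\inf_\Pi\mathcal R_\eta$, the first claim follows.

For $k\ne0$ we have $\hat E_k^*(t)=-\hat g_k(kt)/(2\pi ik)$. Plancherel's theorem gives $\int_0^\infty\|\partial_tE_t^*\|_2^2dt\le\|vg\|_{L^2}^2\le C$. Hence $T\Delta_\eta\le C\eta^2$. ∎

### 4.2 Proof of Theorem 2

We design an open-loop control whose sensor readings grow geometrically, and then realize it as a Lipschitz policy.

Constants are chosen in this order: $C_1$ from Lemma 5, then $Q=8(C_1+1)$, then a large $K$, and finally a large $z_0$. In this subsection, $c$ and $C$ depend on $t_0$, $L_1$ and $q$, but not on $K$ or $z_0$.

**Parameters.** Set
$$m=\big\lceil K(L\eta\log z)^{-1/2}\big\rceil,\qquad\omega=2m\eta,\qquad\Xi=m^2\eta\log(T/m),\qquad J=\lfloor T/(2\omega)\rfloor.$$
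Since $L\eta\log z\le1$, we have $m\le2K(L\eta\log z)^{-1/2}$. For large $z_0$, this gives
$$T\ge\frac Tm\ge\sqrt z,\qquad\omega\le\frac{4K}{\sqrt{\log z}}\le\min(1,t_0),\qquad\Xi\ge\frac{K^2}{2L},\qquad\frac\omega\Xi\le\frac4{\log z},\qquad J\asymp\frac{\Gamma(T)}K. \tag{16}$$
For $0\le a\le J$, define sampling times and amplitudes
$$s_a=T-(J-a)\omega\in[T/2,T],\qquad w_a=Q^{a-J}(\eta/T)^5.$$

**The initial state.** Let $\kappa=t_0+1$. Fix a nonzero smooth $\phi\ge0$ supported in $(t_0,\kappa)$. Fix a smooth $\psi$ supported in $(-1,1)$, with $0\le\psi\le1=\psi(0)$. Let $g=\mu+g^{(1)}+g^{(2)}$, where the last two functions contain only the spatial modes $\pm1$ and
$$\hat g^{(1)}_{\pm1}(\xi)=\phi(\mp\xi),\qquad\hat g^{(2)}_{\pm1}(\xi)=\frac{w_0}2\,\psi\Big(\frac{\pm\xi-s_0}\eta\Big).$$
Both are real. Integrating by parts $2q$ times in the Fourier inversion formula gives
$$\|g^{(1)}\|_{\mathcal E_{2q}(1)}\le C,\qquad\|g^{(2)}\|_{\mathcal E_{2q}(1)}\le w_0\eta^{-2q}e^{CT}\le1/T. \tag{17}$$
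The last inequality holds because $w_0\le Q^{-J}$ and $J\ge cK^{-1}T\eta^{-1/2}\sqrt{\log z_0}$.

Scale $\phi$ once so that $|g^{(1)}|\le\mu/2$. Then $g$ is a probability density for large $z_0$. Set $f_{-t_0}(x,v)=g(x+t_0v,v)$. By (17) and Cauchy's estimates for $\mu$, its $\mathcal E_q(\lambda_0)$ norm is bounded by a constant when $\lambda_0=1/(4\kappa)$.

Since $\phi(-t)=0$ for $t\ge-t_0$, free transport has density
$$\rho_t^*(x)=1+w_0\,\psi\Big(\frac{t-s_0}\eta\Big)\cos(2\pi x),\qquad t\ge-t_0. \tag{18}$$
This equals $1$ during the burn-in. Free transport therefore solves the uncontrolled equation there, and $f_0=g$. Also, $E_T^*=0$.

**The control.** Let $\mathcal L^{(1)}$ be the operator (5) with $g^{(1)}$ in place of $g$.

**Lemma 5.** *For $1\le a\le J$, there is a field $P^a$, constant in time on cells and zero outside $[s_{a-1},s_a)$, with these properties:*

1. *$\|P_s^a\|_\infty\le C/\Xi$, and both $P_s^a$ and $\mathcal L_t^{(1)}P^a$ are trigonometric polynomials of degree at most $3T/\eta$.*
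2. *$\mathcal L_t^{(1)}P^a=0$ at all sampling times $t<s_a$, and $\mathcal L^{(1)}_{s_a}P^a(0)\ge1$.*
3. *$\|\mathcal L_t^{(1)}P^a\|_\infty\le C_1/2$ for all $t\le T$.*

Let $f$ solve (1) with the control $H=\sum_{a=1}^Jw_aP^a$. Put $w(t)=w_0Q^{\lceil(t-s_0)/\omega\rceil}$, so that $w(s_a)=w_a$.

**Lemma 6.** *The remainder $R_t=\rho_t-\rho_t^*-\mathcal L_t^{(1)}H$ satisfies $\|R_t\|_\infty\le w(t)/8$ on $[0,T]$.*

These two lemmas are proved in Sections 4.2.1 and 4.2.2.

**The policy.** For $a\ge1$, the pulses with index below $a$ contribute at most $C_1w_{a-1}$ to $\|\mathcal L_t^{(1)}H\|_\infty$. Also, $w_0+C_1w_{a-1}\le w_a/8$. Lemmas 5 and 6 and (18) therefore give
$$\rho_{s_a}(0)-1\ge\tfrac34w_a,\qquad|\rho_{t_i}(0)-1|\le\tfrac14w_a\quad\text{for }t_i<s_a. \tag{19}$$
For $a=0$, the same bounds follow directly from (18) and Lemma 6.

Let $Y_j$ be the noiseless window of readings of the sensor $x_1=0$ at time $t_j$ along $f$. For $t_j\in[s_a,s_{a+1})$, set $r_j=w_a/8$. Since $\omega\le t_0$, the window $Y_j$ contains the reading at $s_a$. The corresponding entry of an earlier window was read before $s_a$. Thus (19) implies
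$$\|Y_j-Y_i\|_\infty\ge4r_j\qquad(0\le i<j). \tag{20}$$
Let $\chi(x)=\min\{1,(2-x)_+\}$, and write $D^{(1)}$ for the first sensor's row of $D$. Define
$$\pi(D)=\sum_{s_0\le t_j<T}\chi\big(\|D^{(1)}-Y_j\|_\infty/r_j\big)\,H_{t_j}.$$
By (20), at most one summand is nonzero at any $D$. So the Lipschitz constant of $\pi$ is at most
$$2\max_j\|H_{t_j}\|_\infty/r_j\le CQ/\Xi\le CQL/K^2.$$
We fix $K$ so that this is at most $L$. Bernstein's inequality and $L\eta\le1$ give
$$\|\pi(D)\|_{W^{1,\infty}}\le CL(T/\eta)w_J\le CT^{-4}\le L_1.$$
Hence Assumption 2 holds.

**The risk.** By (16), the condition on $\sigma$, with a large enough constant, ensures $\sigma\le w_0^2$. The first sensor takes at most $3T/\eta$ readings. By (20), $\pi$ vanishes on $Y_0=(1,\dots,1)$. Using (18), we get
$$\mathcal R(\pi)+\Delta_\eta\le CL^2\big(w_0^2+\sigma^2T/\eta\big)\le CL^2w_0^2\le Q^{-2J}.$$
Since $J\asymp\Gamma(T)/K$, this is the required bound.

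**The final energy.** By Chebyshev's inequality, all noises at the first sensor are at most $w_0/8$ in absolute value with probability at least $1-192w_0^2T/\eta\ge1/2$. On that event, (20) and induction over the cells show that $\pi$ applies exactly $H$. The closed-loop solution is then $f$.

Let $M=\lceil3T/\eta\rceil$, and let $\mathsf V$ be the de la Vallée Poussin kernel of order $M$. It is even, has degree at most $2M$, and satisfies $\|\mathsf V\|_1\le3$. Its Fourier coefficients lie in $[0,1]$ and equal $1$ for $|k|\le M$. Since $\rho_T-1=\mathcal L_T^{(1)}H+R_T$,
$$\int E_T\,\mathsf V'=\int(\rho_T-1)\mathsf V\ge\mathcal L_T^{(1)}H(0)-3\|R_T\|_\infty\ge\tfrac78w_J-\tfrac38w_J .$$
As $\|\mathsf V'\|_2\le CM^{3/2}$, we obtain $\|E_T\|_2^2\ge c(\eta/T)^{13}$. For large $z_0$, this gives $\mathbb E\|E_T^\pi\|_2^2\ge(\eta/T)^{14}$. ∎

#### 4.2.1 Proof of Lemma 5

Apply the field $\sin(2\pi\ell x)$, with $\ell\ge2$, on one cell $[s',s'+\eta)$. In (7), the mode $\ell+1$ vanishes because $(\ell+1)t-\ell s\ge0$. The substitution $\xi=(\ell-1)t-\ell s$ shows that the response under $\mathcal L_t^{(1)}$ is
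$$\frac{2\pi(\ell-1)}{\ell^2}\cos\big(2\pi(\ell-1)x\big)\int_{\xi_+-\ell\eta}^{\xi_+}(t+\xi)\phi(\xi)\,d\xi,\qquad\xi_+=(\ell-1)t-\ell s'. \tag{21}$$
This also holds for $t<s'+\eta$, since times $s>t$ correspond to $\xi<0$.

Put
$$k_1=\lceil\kappa/(m\eta)\rceil,\qquad k_2=\lfloor T/(16m^2\eta)\rfloor,\qquad\ell_p=\lceil s_a/(p\eta)\rceil\quad(m<p\le2m).$$
By (16), $\sum_{k=k_1}^{k_2}1/k\asymp\log(T/m)$. On the cell starting at $s'=s_a-p\eta$, let
$$P^a=\frac{C_0}\Xi\sum_{k=k_1}^{k_2}\frac{\sin(2\pi(\ell_p+k)x)-\sin(2\pi(\ell_p-k)x)}k=\frac{2C_0}\Xi\cos(2\pi\ell_px)\sum_{k=k_1}^{k_2}\frac{\sin(2\pi kx)}k .$$
Set $P^a=0$ on all other cells. The partial sums of $\sum\sin(2\pi kx)/k$ are uniformly bounded [Zyg]. All frequencies $\ell=\ell_p\pm k$ lie in $[T/(8m\eta),3T/(m\eta)]$. This proves property 1.

For these frequencies and $t\le T$, (21) is at most $Cm\eta$ in absolute value. Summing over $p$ and $k$ proves property 3, with $C_1$ a constant multiple of $C_0$.

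At the sampling time $t=s_a-i\eta$, with $i\ge0$,
$$\xi_+=\Big(\ell-\frac{s_a}{p\eta}\Big)p\eta-i(\ell-1)\eta .$$
If $\ell=\ell_p-k$, then $\xi_+\le0$ and (21) vanishes. If $\ell=\ell_p+k$, then
$$kp\eta\ge\kappa,\qquad(k+1)p\le4mk_2\le\frac T{4m\eta}\le\ell-1.$$
For $i\ge1$, it follows that $\xi_+\le0$ again. For $i=0$, the interval of integration contains $[0,\kappa]$, so (21) is at least $cm\eta$ at $x=0$. Summing gives $\mathcal L_{s_a}^{(1)}P^a(0)\ge cC_0$. A large constant $C_0$ yields property 2. ∎

#### 4.2.2 Proof of Lemma 6

Summing geometric series gives
$$\int_0^tw\le2\omega w(t),\qquad\int_0^t(t-s)w(s)ds\le4\omega^2w(t).$$
Suppose that $\|R_s\|_\infty\le w(s)/8$ for $s<t$. Then (18) and Lemma 5 give $\|\rho_s-1\|_\infty\le(C_1+2)w(s)$. For almost every $s<t$, we therefore have
$$\|E_s\|_{W^{1,\infty}}\le Cw(s),\qquad\|H_s\|_\infty\le\frac{Cw(s)}\Xi,\qquad\|H_s\|_{W^{1,\infty}}\le\frac{CTw(s)}{\eta\,\Xi}.$$

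Use the decomposition $u=H+E$, $h=b=0$. Then $\alpha(t)\le C(T/\eta)w(t)\le\bar t^{-2}$. Lemma 1(b), with $\delta=\bar t^2\alpha(t)$, gives
$$\|\varrho_t-\mathcal L_t(H+E)\|_\infty\le CT^2\alpha(t)^2,$$
and this is trivially true when $\alpha(t)=0$. Lemma 2 gives $\|\mathcal L_tE\|_\infty\le C\omega^2w(t)$.

Since $\partial_x\mu=0$, (17) implies $|(\partial_v-s\partial_x)(\mu+g^{(2)})|\le C\langle v\rangle^{-2}$. By (5), $\|(\mathcal L_t-\mathcal L_t^{(1)})H\|_\infty\le C(\omega/\Xi)w(t)$. Altogether,
$$\|R_t\|_\infty\le C\big(\omega/\Xi+\omega^2+T^4\eta^{-2}w_J\big)w(t)\le w(t)/16$$
for large $z_0$, by (16). The map $t\mapsto R_t$ is continuous with $R_0=0$, and $w$ is positive and nondecreasing. The assumed bound therefore extends to all of $[0,T]$. ∎

### 4.3 Proof of Theorem 3

We first treat a prescribed control.

**Lemma 7.** *Suppose that $g$ satisfies (2) and the Penrose bound of Theorem 3. Let $H$ be any control with $\|H_s\|_{W^{1,\infty}}\le L_1$, and define $d$ using $h=H+E^*$. Then $r(t)\le Ce^{\gamma t+C\sqrt t}d$.*

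Its proof is in Section 4.3.1. Consider the space of initial states and sequences of readings up to time $t$. At each point of this space, form the control $H_s=\pi(\mathcal D_s)$ from the given readings and solve (1). This defines $\rho_s$, $r(t)$, $d$, and
$$Z=\|E_t-E_t^*\|_2^2\le\min\{4,r(t)^2\}.$$
The density $\rho_{t_j}$ depends only on the initial state and on readings before $t_j$.

Let $\mathbb P$ and $\mathbb Q$ be the laws on this space produced by the expert and by $\pi$. Given the initial state and the past, the readings at $t_j$ are Gaussian with covariance $\sigma^2I$. Their means are $\rho^*_{t_j}(x_i)$ under $\mathbb P$ and $\rho_{t_j}(x_i)$ under $\mathbb Q$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac1{2\sigma^2}\,\mathbb E_{\mathbb P}\sum_{0<t_j\le t}\sum_i\varrho_{t_j}(x_i)^2\le\frac{Nt}{2\eta\sigma^2}\,\mathbb E_{\mathbb P}\,r(t)^2.$$
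The densities $\mathsf p,\mathsf q$ of these laws satisfy $\mathsf q\le2\mathsf p+2(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2$ and $\int(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2\le\mathrm{KL}(\mathbb P\|\mathbb Q)$. Therefore
$$\mathbb E_{\mathbb Q}Z\le2\,\mathbb E_{\mathbb P}Z+8\,\mathrm{KL}(\mathbb P\|\mathbb Q)\le\Big(2+\frac{4Nt}{\eta\sigma^2}\Big)\mathbb E_{\mathbb P}\,r(t)^2.$$
Under $\mathbb P$, the field $h$ is the cloning error on $[0,t]$. Extend $H$ after time $t$ using the expert's later readings. This does not change $r(t)$, and it gives $\mathbb E_{\mathbb P}d^2\le\Psi(T\mathcal R(\pi))$. Lemma 7 proves the bound for $\pi$. The assertion about $\hat\pi$ follows from Lemma 4, as before. ∎

#### 4.3.1 Proof of Lemma 7

Take $u=E-E^*$ and $b=0$, so that $\|u_s\|_\infty\le\|\varrho_s\|_2$. For a constant $K\ge1$, put $\delta=1/(K\bar t)$ and $\alpha_0=\delta/\bar t^2$. Let $s_*\le t$ satisfy $\alpha(s_*)\le\alpha_0$, and define
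$$\|\varphi\|_*^2=\int_0^{s_*}e^{-2\gamma s-2K\sqrt s}\|\varphi_s\|_2^2\,ds.$$
The weight is nonincreasing. Hence Lemma 1(b) shows that $R_s=\varrho_s-\mathcal L_su$ satisfies
$$\|R\|_*\le CK^{-1}\|\varrho\|_*+CK\bar t^7d. \tag{22}$$
We have $\hat\varrho_0=0$. For $k\ne0$, equation (7) gives, with $\tau=s-s'$,
$$\hat\varrho_k(s)+\int_0^s\tau\hat\mu(k\tau)\hat\varrho_k(s')ds'=\hat R_k(s)-\sum_{\ell\ne0,k}\frac k\ell\int_0^s\tau\,\hat g_{k-\ell}(ks-\ell s')\hat\varrho_\ell(s')ds'. \tag{23}$$

*The left side.* Call it $S_k(s)$. Fix $s_1\le s_*$, replace $S_k$ by zero after $s_1$, and solve this Volterra equation on $[0,\infty)$. The Laplace transform of the solution is that of the source divided by $\mathcal P_k$. The Paley–Wiener theorem and causality give
$$\theta^2\int_0^{s_1}e^{-2\gamma s}|\hat\varrho_k|^2ds\le\int_0^{s_1}e^{-2\gamma s}|S_k|^2ds.$$
The function $e^{-2K\sqrt s}\mathbf 1_{[0,s_*]}$ is a positive mixture of the indicators $\mathbf 1_{[0,s_1]}$. Summing over $k$, we get $\theta\|\varrho\|_*\le\|S\|_*$.

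*The sum on the right.* Put $j=k-\ell\ne0$ and $\xi=ks-\ell s'=js+\ell\tau$. By (2), $|\hat g_j(\xi)|\le C|j|^{-3}\langle\xi\rangle^{-2}$. The weight in $\|\cdot\|_*$ multiplies the kernel by at most $e^{-K\tau/(2\sqrt s)}$. There are two cases.

- If $|\ell|\tau\ge s/2$, then $\tau e^{-K\tau/(2\sqrt s)}\le8s/(K^2\tau)\le16|\ell|/K$.
- Otherwise $|\xi|\ge s/2$, and we use $\tau e^{-K\tau/(2\sqrt s)}\le\sqrt s/K$.

The weighted kernel from mode $\ell$ to mode $k$ is thus at most
$$\frac C{K|j|^3}\Big|\frac k\ell\Big|\Big(\frac{|\ell|}{\langle ks-\ell s'\rangle^2}+\frac1{\langle s\rangle^{3/2}}\Big)\mathbf 1_{s'<s}.$$
By Schur's test, the first kernel in parentheses has $L^2$ operator norm at most $2|\ell/k|^{1/2}$. The second, restricted to $0<s'<s$, has bounded Hilbert–Schmidt norm. Since $|k/\ell|\le2|j|$, the whole operator has norm at most $C/(Kj^2)$. For each fixed $j$, the map $\ell\mapsto\ell+j$ is injective. Summing over $j$ therefore bounds the sum in (23) by $CK^{-1}\|\varrho\|_*$ in the norm $\|\cdot\|_*$.

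Combining these estimates with (22), and taking $K$ large in terms of $\theta$, gives $\|\varrho\|_*\le C\bar t^7d$. Lemma 1(a) and Cauchy–Schwarz then yield $r(s_*)\le C\bar t^9e^{\gamma t+K\sqrt t}d$. Apply Lemma 3 with $K_1=2$, and absorb the powers of $\bar t$ into $Ce^{C\sqrt t}$. ∎

## 5 Discussion

Theorems 1 and 2 identify $\Gamma$ as the optimal noise-uniform exponent for behavior cloning with Lipschitz policies, in the range of Theorem 2. The worst case comes from echoes of high-frequency control fields. Restricting the controller to finitely many Fourier modes reduces the growth to an exponential. So does a fixed level of sensor noise, which ties the exponent to the linear stability of the plasma.

The lower bound concerns the worst admissible policy class, and it does not exclude better guarantees for specially designed learners. Its final energy is polynomially small in $T/\eta$, and we have not shown that order-one energy is reached on the same time scale. We also have not determined the optimal exponent outside the stated range of $\eta$, or whether the term $\sqrt t$ in Theorem 3 is necessary.
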